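\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Fill}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eLlen}{\varepsilon\mathcal{L}_{\mathrm{len}}}
\newcommand{\eL}{\varepsilon L_{\mathrm{len}}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\inc}{inc}
\DeclareMathOperator{\dec}{dec}

\title{Exact Thresholds for Learning Erasing Equal-Length Relational Pattern Languages from Positive Data over Binary Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an equal-length relational pattern, the occurrences of a variable stand for arbitrary words of a common length. Mousawi and Zilles proved that, over $\{a,b\}$, the erasing languages of such patterns cannot be learned in the limit from positive data. They asked whether learning becomes possible when the terminal letters alternate, and proposed to characterize the patterns whose languages have telltales. We answer the first question negatively. More generally, we determine for every terminal word the exact number of variable blocks up to which learning is possible. There is no limit for unary words and for $ab$ and $ba$; the limit is three for longer alternating words, and two for all other words. Beyond the limit, learning fails even if the learner may output a bounded list of hypotheses and err on finitely many words. We then characterize the existence of telltales for the terminal words $a^kb$, and show that this property is $\Sigma^0_2$-complete already for $a^6b$. Thus no decidable, or even semi-decidable, characterization of the patterns with telltales exists.
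\end{abstract}

\section{Introduction}

The pattern languages of Angluin~\cite{Ang80a} are a standard test case for Gold's model of learning in the limit from positive data~\cite{Gold}. They are learnable when variables stand for non-empty words. Their erasing variant, due to Shinohara~\cite{Shi}, is not learnable over a binary alphabet, as Reidenbach showed~\cite{Rei}. Geilke and Zilles~\cite{GZ} introduced relational patterns, in which equality of the substituted words gives way to another relation. Holte, Mousawi and Zilles~\cite{HMZ} studied the equal-length relation in the non-erasing setting.

We consider the class $\eLlen$ of erasing equal-length relational pattern languages. Mousawi and Zilles~\cite{MZ25} proved it learnable over three or more letters, and found small telltales for a subclass over two letters. In~\cite{MZ26}, the work closest to ours, they showed that the binary language of $x_1\,aa\,x_1x_2x_2\,b\,x_3$ has no telltale, so that $\eLlen$ is not learnable over $\{a,b\}$. Their argument uses three variable blocks, and they proved that patterns with at most two blocks are learnable. Since the argument moves the factor $aa$, they asked whether the patterns whose terminal word avoids $aa$ and $bb$ are learnable. They also proposed to characterize the patterns whose binary languages have telltales.

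We address both problems. Call a word \emph{alternating} if it has no factor $aa$ or $bb$, and define the \emph{threshold} of $s\in\{a,b\}^*$ by
\[
\kappa(s)=\begin{cases}
\infty & \text{if } s\in a^*\cup b^*\cup\{ab,ba\},\\
3 & \text{if $s$ is alternating and } |s|\ge3,\\
2 & \text{otherwise.}
\end{cases}
\]
For $k\in\N\cup\{\infty\}$, let $\cL(s,k)$ be the class of languages of patterns with terminal word $s$ and at most $k$ variable blocks. We prove the following.
\begin{itemize}
\item If $k>\kappa(s)$, then $\cL(s,k)$ is not learnable (Theorem~\ref{thm:negative}). The case $(aab,3)$ gives the non-learnability result of~\cite{MZ26}, and the case $(aba,4)$ answers the question posed there. The conclusion is also stronger. These classes contain a chain, ordered like the rationals, in which \emph{every} language is the union of the smaller ones. This defeats even non-computable learners that output boundedly many hypotheses, only one of which has to be correct up to finitely many errors.
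\item If $k\le\kappa(s)$, then $\cL(s,k)$ is learnable, and one computable learner handles all these classes at once (Theorem~\ref{thm:positive}). The main work lies in the terminal word $ab$.
\item For terminal words $a^kb$, a language has a telltale if and only if a canonical monoid associated with it is finitely generated (Theorem~\ref{thm:criterion}).
\item Whether the language of a given pattern has a telltale is $\Sigma^0_2$-complete, even for the fixed terminal word $a^6b$ (Theorem~\ref{thm:sigma}).
\end{itemize}

The description of languages by monoids of gap vectors is taken from~\cite{MZ26}. For the last three results we read gap vectors as acyclic Horn clauses on the positions of a word. Other borrowed ideas are credited where they are used.

\section{Preliminaries}

\subsection{Patterns and Monoids of Gap Vectors}

Throughout, $\Sigma=\{a,b\}$ and $0\in\N$. Positions in words are numbered from $0$, and $\bar c$ is the letter different from $c$. A \emph{pattern} is a string
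\[
p=\pi_0c_1\pi_1\cdots c_m\pi_m,
\]
where $c_i\in\Sigma$ and each \emph{gap} $\pi_i$ is a possibly empty string of variables. Its \emph{terminal word} is $s=c_1\cdots c_m$, and its \emph{variable blocks} are the non-empty gaps. The language $\eL(p)$ consists of the words obtained by replacing each variable occurrence with a word in $\Sigma^*$, so that occurrences of the same variable receive words of equal length. We admit the empty pattern; this adds only the language $\{\varepsilon\}$ and affects no result.

We use the terminology of~\cite{MZ26}. A \emph{split} of $w$ is a factorization $w=w_0c_1w_1\cdots c_mw_m$. If $v=(|w_0|,\dots,|w_m|)$, then $v$ is a \emph{split vector} of $w$, and $w$ is a \emph{filling} of $v$. We write $\Fill_s(v)$ for the finite set of fillings of $v$, and $|v|=v_0+\dots+v_m$. For $P\subseteq\N^{m+1}$, let $\langle P\rangle$ be the monoid and $\cone(P)$ the real convex cone generated by $P$, and put
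\[
L_s(P)=\bigcup\nolimits_{v\in\langle P\rangle}\Fill_s(v).
\]
The \emph{gap vector} of a variable lists its numbers of occurrences in $\pi_0,\dots,\pi_m$. If $P$ is the set of gap vectors of $p$, then $\eL(p)=L_s(P)$. Hence the languages with terminal word $s$ are exactly the $L_s(M)$ with $M\subseteq\N^{m+1}$ a finitely generated monoid. Since $s$ is the unique shortest word of such a language,
\begin{equation}\label{eq:same}
L'\in\eLlen\text{ and } s\in L'\subseteq L_s(M)\quad\text{imply that $L'$ has terminal word $s$.}
\end{equation}

We use two classical facts. First, a cone defined by finitely many homogeneous rational linear inequalities is generated by a computable finite set of integer vectors. Second, Presburger arithmetic is decidable, and its definable subsets of $\N^d$ are the finite unions of sets $u+\langle\Pi\rangle$ with $u\in\N^d$ and $\Pi\subseteq\N^d$ finite~\cite{GS}. The next lemma is also standard.

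\begin{lemma}\label{lem:fg}
Let $P\subseteq V\subseteq\N^d$ with $P$ finite. Suppose that $V\subseteq E+\langle P\rangle$ for a finite $E\subseteq\N^d$, or that $V\subseteq\cone(P)$. Then a finite subset of $V$ generates $\langle V\rangle$.
\end{lemma}

\begin{proof}
The second hypothesis implies the first, by taking integer parts of the coefficients. For each $e\in E$, the set of $\lambda\in\N^P$ with $e+\sum_{u\in P}\lambda_uu\in V$ has finitely many minimal elements by Dickson's lemma. The corresponding vectors of $V$, together with $P$, generate $\langle V\rangle$.
\end{proof}

\subsection{Learning in the Limit, Telltales, and Lists}

A \emph{text} for $L$ is an infinite sequence of words whose range is $L$. A learner maps finite sequences of words to descriptions of languages. It \emph{learns} $L$ if, on the initial segments of every text for $L$, its output is eventually a fixed description of $L$. A \emph{telltale} of $L$ in a class $\cL$ is a finite $T\subseteq L$ for which $T\subseteq L'\subseteq L$ and $L'\in\cL$ imply $L'=L$. If no class is named, we mean $\eLlen$.

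\begin{theorem}[Angluin~\cite{Ang80b}]\label{thm:angluin}
A family $(L_i)_{i\in\N}$ of non-empty languages with uniformly decidable membership is learnable by a computable learner if and only if some algorithm, given $i$, enumerates a telltale of $L_i$ in this family.
\end{theorem}

Our negative results hold for a much more permissive criterion.

\begin{definition}
A \emph{list learner} is an arbitrary map from finite sequences of words to finite sets of languages. It \emph{weakly learns} $L$ if, for every text for $L$, there is a number $k$ such that all but finitely many of its outputs have at most $k$ members and contain a language that differs from $L$ on only finitely many words.
\end{definition}

This covers ordinary learning, behaviourally correct learning with finitely many anomalies, learning by finite teams, and the $k$-list identification of Charikar, Pabbaraju and Tewari~\cite{CPT}. The bound $k$ may even depend on the text. Without any bound, every countable class could be learned by listing more and more of its members.

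\section{Non-Learnability above the Threshold}\label{sec:negative}

A \emph{dense chain} is a family of non-empty languages $L_\theta$, indexed by the rationals in $(0,1)$, such that
\[
L_\theta=\bigcup\nolimits_{\eta<\theta}L_\eta\qquad\text{and}\qquad L_\theta\setminus L_\eta\text{ is infinite whenever }\eta<\theta .
\]
We first iterate the locking sequence argument of Blum and Blum~\cite{BB}; compare the recursive telltale condition of~\cite{CPT}.

\begin{lemma}\label{lem:locking}
No list learner weakly learns all languages of a dense chain.
\end{lemma}

\begin{proof}
Suppose one does. Call a sequence $\tau$ over $L_\theta$ \emph{$(\theta,k)$-locking} if, on $\tau$ and all its extensions over $L_\theta$, the output has at most $k$ members and contains a finite variant of $L_\theta$. Every finite sequence over $L_\theta$ extends to a sequence that is $(\theta,k)$-locking for some $k$. Otherwise we could continue it in stages $k=1,2,\dots$, each time appending the $k$th word of $L_\theta$ and then an extension on which the requirement for $k$ fails. The learner would fail on the resulting text.

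Take a $(\theta_0,k)$-locking sequence $\tau_0$. Given $\tau_i$, choose $\theta_{i+1}<\theta_i$ such that $L_{\theta_{i+1}}$ contains all words of $\tau_i$, and extend $\tau_i$ to a sequence $\tau_{i+1}$ that is locking for $\theta_{i+1}$ with some bound. For each $i\le k$, the sequence $\tau_k$ extends $\tau_i$ over $L_{\theta_i}$. The output on $\tau_k$ therefore has at most $k$ members but contains finite variants of $L_{\theta_0},\dots,L_{\theta_k}$. This is impossible, since any two of these languages differ on infinitely many words.
\end{proof}

We construct dense chains for $s=aba$ and $s=aab$. In each case we work inside a monoid $G_s$ and single out a coordinate $y$:
\begin{align*}
G_{aba}&=\{v\in\N^4\mid v_2\equiv0\text{ and }v_0\equiv v_3\pmod3\}, & y(v)&=v_1,\\
G_{aab}&=\{v\in\N^4\mid v_1=0\text{ and }v_0\equiv v_2\pmod2\}, & y(v)&=v_2.
\end{align*}
For $aab$, the next two lemmas adapt the shifting and parity arguments of~\cite{MZ26}. For $aba$ there is no pair of equal terminals to shift. Instead, the failure of three attempts to move a single terminal forces a new occurrence of the whole terminal word.

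\begin{lemma}\label{lem:lower}
Let $s\in\{aba,aab\}$ and $v\in G_s\cap6\N^4$ with $y(v)>0$. Every filling of $v$ has a split vector $u\in G_s$ with $y(u)<y(v)$.
\end{lemma}

\begin{proof}
Let $w$ be a filling of $v$, and let $p<q<r$ be the positions of the terminals in the split with vector $v$.

\emph{Case $s=aba$.} Here $q\ge p+7$. At least one line of the following table applies.
\[
\begin{array}{l|l|l}
\text{condition}&\text{new positions}&\text{new vector}\\\hline
w[p+1]=b&p,\ p+1,\ r&(v_0,\,0,\,v_1+v_2,\,v_3)\\
w[p+4]=b&p,\ p+4,\ r&(v_0,\,3,\,v_1+v_2-3,\,v_3)\\
w[p+3]=a&p+3,\ q,\ r&(v_0+3,\,v_1-3,\,v_2,\,v_3)\\
\text{none of these}&p+1,\ p+3,\ p+4&(v_0+1,\,1,\,0,\,v_1+v_2+v_3-2)
\end{array}
\]
All four vectors belong to $G_{aba}$ and have a smaller value of $y$.

\emph{Case $s=aab$.} If $w[p+2]=b$, the positions $p,p+1,p+2$ give $(v_0,0,0,v_2+v_3)$. Otherwise the positions $p+1,p+2,r$ give $(v_0+1,0,v_2-1,v_3)$. Both vectors are as required.
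\end{proof}

In other residue classes, there are vectors that cannot be replaced at all.

\begin{lemma}\label{lem:rigid}
Let $m,n\in\N$.
\begin{enumerate}
\item For $s=aba$, the only split vector of $b^m\,a(bab)^nbba\,b^m$ in $G_s$ is $(m,3n+1,0,m)$.
\item For $s=aab$, the only split vector of $b\,aa(ba)^nbb\,a^m$ in $G_s$ is $(1,0,2n+1,m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first word, count positions from its first $a$. The letter $a$ stands at $0$, at $2,5,\dots,3n-1$, and at $3n+3$. Terminal positions $p<q<r$ give a vector in $G_{aba}$ exactly if $p+r\equiv0$ and $q\equiv r-1\pmod3$. As $p$ and $r$ have residue $0$ or $2$, the first condition forces $p=0$ and $r=3n+3$. The only $b$ between them at a position of residue $2$ is at $3n+2$.

In the second word, the only factor $aa$ to the left of a $b$ is at positions $1,2$. Thus $v_0=1$ and $v_2$ is odd, so the terminal $b$ has an even position greater than $2$. The only choice is $2n+4$.
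\end{proof}

\begin{lemma}\label{lem:chain}
Both $\cL(aba,4)$ and $\cL(aab,3)$ contain a dense chain.
\end{lemma}

\begin{proof}
For rational $\theta\in(0,1)$ let
\begin{align*}
N_\theta&=\{0\}\cup\{v\in G_s\mid y(v)<\theta|v|\},\\
M_\theta&=N_\theta\cup\{v\in G_s\cap6\N^4\mid y(v)=\theta|v|\}.
\end{align*}
Both sets are monoids. Consider the cone of non-negative real vectors with $y(v)\le\theta|v|$, and with $v_1=0$ if $s=aab$. It contains $M_\theta$ and is generated by finitely many integer vectors, whose sixfold multiples lie in $M_\theta$. By Lemma~\ref{lem:fg}, $M_\theta$ is finitely generated. Hence $L_\theta:=L_s(M_\theta)$ belongs to the class in question.

All split vectors of a word have the same size, so Lemma~\ref{lem:lower} gives $L_\theta=L_s(N_\theta)$. Since $N_\theta=\bigcup_{\eta<\theta}N_\eta$, we obtain $L_\theta=\bigcup_{\eta<\theta}L_\eta$. Finally, for $\eta<\theta$, infinitely many of the vectors in Lemma~\ref{lem:rigid} satisfy $\eta<y(v)/|v|<\theta$. The corresponding words lie in $L_\theta\setminus L_\eta$.
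\end{proof}

\begin{example}
A concrete language with an alternating terminal word and no telltale is
\[
L=\eL\bigl(x_1x_2^3\;a\;x_1x_2^3x_3^3x_4^6\;b\;x_3^3x_5^3\;a\;x_1x_6^3\bigr).
\]
Its monoid $M\subseteq G_{aba}$ is generated by $(1,1,0,1)$, $(3,3,0,0)$, $(0,3,3,0)$, $(0,6,0,0)$, $(0,0,3,0)$ and $(0,0,0,3)$. For $v=(0,6n,0,0)$ with $n\ge1$, all four vectors in the table above belong to $M$. So every finite $T\subseteq L$ is contained in $L_{aba}(P)$ for a finite $P\subseteq M$ whose members satisfy $v_1\le c(v_0+v_2+v_3)$ for some constant $c$. For large $n$, the vector $(1,6n+1,0,1)$ lies in $M\setminus\langle P\rangle$, and Lemma~\ref{lem:rigid} shows $L_{aba}(P)\subsetneq L$.
\end{example}

The two chains suffice for all terminal words.

\begin{theorem}\label{thm:negative}
If $k>\kappa(s)$, then $\cL(s,k)$ contains a dense chain. Consequently, no list learner weakly learns $\cL(s,k)$. In particular, this class is not learnable in the limit from positive data.
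\end{theorem}

\begin{proof}
If $\kappa(s)=3$, then $s$ has a factor $aba$ or $bab$. If $\kappa(s)=2$, then $s$ has a run of length at least two next to another run, and thus a factor $aab$, $baa$, $bba$ or $abb$. Write $s=s'us''$, where $u$ is this factor. By Lemma~\ref{lem:chain}, after reversal or exchange of the letters if necessary, $\cL(u,\kappa(s)+1)$ contains a dense chain $(L_\theta)$. Then $(s'L_\theta s'')$ is a dense chain in $\cL(s,k)$, and Lemma~\ref{lem:locking} applies.
\end{proof}

\section{Telltales for the Terminal Words $a^kb$}\label{sec:horn}

In this section, $s=a^kb$ with $k\ge1$, and $M\subseteq\N^{k+2}$ is a finitely generated monoid.

Fix a word length $n$. A vector $v$ of size $n-k-1$ places the terminals at the positions
\[
p_i=v_0+\dots+v_{i-1}+i-1\qquad(1\le i\le k+1),
\]
and is determined by them. We call $B=\{p_1,\dots,p_k\}$ its \emph{body} and $r=p_{k+1}$ its \emph{head}. If $v\in M$, we identify $v$ with the \emph{rule} $B\to r$. A set $A\subseteq\{0,\dots,n-1\}$ \emph{violates} this rule if $B\subseteq A$ and $r\notin A$. It is \emph{closed} if it violates no rule. Thus a word of length $n$ lies in $L_s(M)$ exactly if its set of $a$-positions is not closed.

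Let $\cl(B)$ be the least closed superset of $B$. For a $k$-element set $B$, the union of $B$ with all positions greater than $\max B$ is closed. Therefore
\begin{equation}\label{eq:least}
B\text{ consists of the $k$ least elements of }\cl(B).
\end{equation}

\begin{definition}
A rule $B\to r$ is \emph{essential} if there is no rule $B'\to r$, for the same word length, with $B\ne B'\subseteq\cl(B)$. We write $H(M)$ for the set of essential vectors of $M$, of all sizes.
\end{definition}

For $k=1$ and a fixed length, the essential rules form the transitive reduction of an acyclic graph~\cite{AGU}. For general $k$, the next lemma is a form of the uniqueness of irredundant prime representations of acyclic Horn functions, due to Hammer and Kogan~\cite{HK}. We prove the version that we need.

\begin{lemma}\label{lem:essential}
\begin{enumerate}
\item Every word of $L_s(M)$ is a filling of a vector in $H(M)$.
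\item If $v\in H(M)$ and $N$ is a monoid with $\Fill_s(v)\subseteq L_s(N)\subseteq L_s(M)$, then $v\in N$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $A$ be the set of $a$-positions of the word. Among the rules $B\to r$ violated by $A$, choose one with $r$ minimal and, subject to this, with the sum of $B$ maximal. By minimality, $A\cup\{r,\dots,n-1\}$ is closed, so it contains $\cl(B)$. A rule $B'\to r$ with $B\ne B'\subseteq\cl(B)$ would therefore be violated by $A$. By~\eqref{eq:least}, its body would have a larger sum. Hence $B\to r$ is essential.

2. Let $v$ be the rule $B\to r$; all closures refer to $M$. Consider the filling of $v$ whose $a$-positions are the elements of $\cl(B)$ below $r$ and all positions above $r$. It is a filling of some $u\in N$, with body $B'$ and head $r'$, say. Then $r'\le r$ and $B'\subseteq\cl(B)$.

The word with $a$-positions $\cl(B')$ is not in $L_s(M)$, so it is not a filling of $u$. Hence $r'\in\cl(B')\subseteq\cl(B)$, which forces $r'=r$. As $r\in\cl(B')\setminus B'$, there is a rule $B''\to r$ of $M$ with $B''\subseteq\cl(B')$. Since $v$ is essential, $B''=B$. Thus $\cl(B)=\cl(B')$, and~\eqref{eq:least} gives $B=B'$. So $v=u\in N$.
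\end{proof}

\begin{theorem}\label{thm:criterion}
The language $L_s(M)$ has a telltale if and only if $\langle H(M)\rangle$ is finitely generated. If a finite $H_0\subseteq H(M)$ generates this monoid, then $\{s\}\cup\bigcup_{v\in H_0}\Fill_s(v)$ is a telltale.
\end{theorem}

\begin{proof}
If the monoid is finitely generated, such a set $H_0$ exists. Let $T$ be the displayed set and suppose $T\subseteq L'\subseteq L_s(M)$ with $L'\in\eLlen$. By~\eqref{eq:same}, $L'=L_s(N)$ for a monoid $N$. Part~2 of Lemma~\ref{lem:essential} gives $H_0\subseteq N$, hence $H(M)\subseteq N$. Part~1 then gives $L'=L_s(M)$.

Conversely, let $T$ be a telltale. By part~1, $T\subseteq L_s(H_0)\subseteq L_s(M)$ for a finite $H_0\subseteq H(M)$. The last two languages must be equal, and part~2 yields $H(M)\subseteq\langle H_0\rangle$.
\end{proof}

\section{Learning of Patterns up to the Threshold}\label{sec:positive}

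We now show that Theorem~\ref{thm:negative} is sharp for every terminal word.

\begin{theorem}\label{thm:positive}
One computable learner learns $\bigcup_{s\in\Sigma^*}\cL(s,\kappa(s))$ in the limit from positive data. Hence $\cL(s,k)$ is learnable if and only if $k\le\kappa(s)$.
\end{theorem}

We start with $s=ab$. Let $M=\langle P\rangle\subseteq\N^3$ with $P$ finite. For each length $n$, the rules form an acyclic graph on $\{0,\dots,n-1\}$: a pair $p<q$ is an edge if its vector $(p,q-p-1,n-1-q)$ is in $M$. An edge is inessential exactly if its endpoints are also joined by a directed path with at least two edges.

We first bound the length of the paths that have to be considered. The tool is a sign-compatible decomposition, as in the proximity theorems of integer programming~\cite{CGST}. Put $\delta=(0,1,-1)$; adding $\delta$ moves the head one step to the right.

\begin{lemma}\label{lem:interpolate}
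From $P$ one can compute integers $D\ge1$ and $E\ge0$ with the following property. If $u\in M$, $t\in\N$ and $u+t\delta\in\cone(P)$, then $u+j\delta\in M$ for every multiple $j$ of $D$ with $0\le j\le t-E$.
\end{lemma}

\begin{proof}
Let $A$ be the matrix whose columns are the vectors of $P$. For each closed orthant, the real pairs $(\gamma,t)$ with $\gamma$ in that orthant, $t\ge0$ and $A\gamma=t\delta$ form a rational polyhedral cone. Compute integer generators for all these cones, and scale them so that their last coordinates lie in $\{0,D\}$ for a common $D\ge1$. Let $E$ be $D$ times the total number of generators.

Write $u=A\lambda$ and $u+t\delta=A\mu$, where $\lambda\ge0$ is integral and $\mu\ge0$ is real. Then $(\mu-\lambda,t)=\sum_i\xi_i(\gamma_i,t_i)$ with $\xi_i\ge0$ and generators belonging to one orthant. For any integers $0\le n_i\le\xi_i$, the integer vector $\lambda+\sum_in_i\gamma_i$ lies coordinatewise between $\lambda$ and $\mu$, so it is non-negative. Hence $u+(\sum_in_it_i)\delta\in M$. The sums $\sum_in_it_i$ run through all multiples of $D$ from $0$ to $\sum_i\lfloor\xi_i\rfloor t_i\ge t-E$.
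\end{proof}

\begin{lemma}\label{lem:presburger}
From $P$ one can compute a Presburger formula defining $H(M)$.
\end{lemma}

\begin{proof}
Let $(p_0,q)$ be an inessential edge. Among the paths from $p_0$ to $q$ with at least two edges, take a shortest one, $p_0<p_1<\dots<p_\ell=q$.

Suppose that $1\le i<j<\ell$, $p_i\equiv p_j\pmod D$ and $p_j\le q-E$. The vector of the pair $(p_{i-1},q)$ is a convex combination of the vectors of the edges $(p_0,q)$ and $(p_{\ell-1},q)$, so it lies in $\cone(P)$. Apply Lemma~\ref{lem:interpolate} to the edge $(p_{i-1},p_i)$ with $t=q-p_i$. It shows that $(p_{i-1},p_j)$ is an edge. This gives a shorter path that still has the inner vertex $p_j$, a contradiction.

The path therefore has at most $D+E$ inner vertices. Membership in $M$ and the existence of such a path are expressible in Presburger arithmetic.
\end{proof}

Next, a path can be stretched and translated.

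\begin{lemma}\label{lem:stretch}
If $u\in M$ and $h\in M\setminus H(M)$, then $u+(u_1+1)h\notin H(M)$.
\end{lemma}

\begin{proof}
Put $c=u_1+1$. If $v\in M$ is an edge $(p,q)$, then $u+cv\in M$ is the edge $(u_0+cp,\,u_0+cq)$, because
\[
(u_0+cp)+\bigl(u_1+c(q-p-1)\bigr)+1=u_0+cq.
\]
The map $v\mapsto u+cv$ sends vectors of equal size to vectors of equal size. It thus sends a path witnessing that $h$ is inessential to a path witnessing that $u+ch$ is inessential.
\end{proof}

\begin{lemma}\label{lem:tame}
If $\kappa(s)=\infty$, then from a pattern with terminal word $s$ one can compute a telltale of its language.
\end{lemma}

\begin{proof}
Let $s\in a^*$. The filling of a vector that uses only the letter $b$ in its gaps has exactly one split. By~\eqref{eq:same}, these fillings of the gap vectors of the pattern form a telltale together with $s$. By symmetry, it remains to treat $s=ab$.

By Lemma~\ref{lem:presburger}, $H(M)$ is a finite union of sets $u+\langle\Pi\rangle$ with $\Pi$ finite. Consider one of them and let $\pi\in\Pi$. The vector $\pi=\lim_{n\to\infty}(u+n\pi)/n$ lies in the closed cone $\cone(P)$. Since it is rational, some positive integer multiple $h$ of $\pi$ belongs to $M$. Now $u+(u_1+1)h\in u+\langle\Pi\rangle\subseteq H(M)$, so $h\in H(M)$ by Lemma~\ref{lem:stretch}.

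The finitely many vectors $u$ and $h$ obtained in this way belong to $H(M)$, and their cone contains $H(M)$. By Lemma~\ref{lem:fg}, there is a finite $H_0$ with $H_0\subseteq H(M)\subseteq\langle H_0\rangle$. These inclusions are decidable by Lemma~\ref{lem:presburger}, so $H_0$ can be found by search. Theorem~\ref{thm:criterion} supplies the telltale.
\end{proof}

It remains to treat the finite thresholds. The case of two blocks is due to Mousawi and Zilles~\cite{MZ26}; the following proof covers it along with the case of three.

\begin{lemma}\label{lem:finite}
Given a pattern $p$ with terminal word $s$ and at most $\kappa(s)<\infty$ variable blocks, one can enumerate a telltale of $\eL(p)$ in $\cL(s,\kappa(s))$.
\end{lemma}

\begin{proof}
If $p$ has no variables, take $\{s\}$. Otherwise write $p=\alpha p_0\beta$, where $\alpha,\beta\in\Sigma^*$ and $p_0$ begins and ends with a variable. Then $\alpha$ and $\beta$ are the longest common prefix and suffix of $\eL(p)$. Enumerate the two words obtained by replacing all variable occurrences with $a$, and all with $b$. A pattern $p'$ whose language contains these two words and is contained in $\eL(p)$ has the form $\alpha p_0'\beta$, where $p_0'$ also begins and ends with a variable.

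We may therefore remove $\alpha$ and $\beta$, and compare only patterns with at most $\kappa(s)$ blocks that begin and end with a variable and have the terminal word $\omega=c_1\cdots c_m$ of $p_0$. If $m\le2$, Lemma~\ref{lem:tame} applies, so let $m\ge3$. Each such pattern uses only the gaps $0,i,m$ for some $0<i<m$. Write its language as $L(i,N)$, where $N\subseteq\N^3$ is its monoid restricted to these three gaps.

For each $i$ choose $t\in\{i,i+1\}$ with $1<t<m$, and define
\[
w_i(x,y,z)=\bar c_1^{\,x}\;c_1\cdots c_{t-1}\,c_t^{\,y+1}\,c_{t+1}\cdots c_m\;\bar c_m^{\,z}.
\]
This word lies in $L(i,N)$ if $(x,y,z)\in N$. In any of its splits, all terminals lie between the prefix $\bar c_1^{\,x}$ and the suffix $\bar c_m^{\,z}$. If $\kappa(s)=2$, only $y=0$ occurs, and the split is unique. If $\kappa(s)=3$, then $\omega$ is alternating, so the middle part has $m$ runs and its $l$th run must contain the $l$th terminal. In both cases, the first gap has length $x$, the last has length $z$, and the others have total length $y$. Hence, for the vectors $v$ that occur and for all $j$,
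\[
w_i(v)\in L(j,N')\quad\text{implies}\quad v\in N'.
\]

Let $L(i,N)$ be the language of $p_0$. Enumerate $w_i(v)$ for the finitely many generators $v$ of $N$. In parallel, for each $j$ with $0<j<m$, search for a word in $L(i,N)\setminus L(j,N)$ and enumerate the first one found, if any. Let $T$ be the resulting finite set, and suppose $T\subseteq L(j,N')\subseteq L(i,N)$. The first inclusion gives $N\subseteq N'$. The second, applied to the words $w_j(v)$ with $v\in N'$, gives $N'\subseteq N$. So $N'=N$, and the search for $j$ cannot have found a word. Thus $L(j,N')=L(i,N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
The patterns whose number of blocks does not exceed the threshold of their terminal word form a decidable set, and membership in their languages is uniformly decidable. Given such a pattern, enumerate its terminal word and the set from Lemma~\ref{lem:tame} or Lemma~\ref{lem:finite}. By~\eqref{eq:same}, this is a telltale in the whole union, so Theorem~\ref{thm:angluin} gives the learner. The ``only if'' statement follows from Theorem~\ref{thm:negative}.
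\end{proof}

\section{Undecidability of the Existence of Telltales}\label{sec:sigma}

A class above the threshold still contains many languages with telltales. This section determines how hard it is to recognize them.

\begin{theorem}\label{thm:sigma}
The set of patterns $p$ for which $\eL(p)$ has a telltale in $\eLlen$ is $\Sigma^0_2$-complete under many-one reductions. The same holds for the set of such patterns with terminal word $a^6b$.
\end{theorem}

Let $W_e$ be the $e$th recursively enumerable set. We reduce from $\{e\mid W_e\text{ is finite}\}$, which is $\Sigma^0_2$-complete~\cite{Soare}. Encoding computations by clauses over one unary predicate is familiar from the undecidability of universal Presburger arithmetic with such a predicate~\cite{Downey,HVW}. Here the clauses must in addition form a monoid, and we must control which of their sums are essential.

We first put computations into a convenient form. The idea of a sequence that reads its own earlier part is that of a tag system; see~\cite{CR} for a related use in recurrences.

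\begin{lemma}\label{lem:sequence}
From $e$ one can compute a finite set $\Gamma$, a subset $\Delta\subseteq\Gamma$, an element $d_1\in\Gamma$ and maps $\varphi_0,\varphi_1\colon\Gamma^2\to\Gamma$ such that the sequence
\[
d_t=\varphi_{t\bmod2}(d_{\lfloor t/2\rfloor},d_{t-1})\qquad(t\ge2)
\]
satisfies $d_t\in\Delta$ for exactly $|W_e|$ indices $t$.
\end{lemma}

\begin{proof}
Construct a counter machine~\cite{Minsky} that starts in state $q_0$ with all counters zero, runs forever, and increments a special counter once for each element of $W_e$. The instruction $I(q)$ of a state $q$ has one of two forms. The instruction $\inc(x,q')$ increments $x$ and goes to $q'$. The instruction $\dec(x,q',q'')$ goes to $q'$ if $x$ is zero, and otherwise decrements $x$ and goes to $q''$.

An element of $\Gamma$ consists of a token, a state, and a pending instruction or $\bot$. A token is $\#$, $\square$, or the name of a counter. Let $d_1=(\#,q_0,\bot)$. If $d_{\lfloor t/2\rfloor}$ has token $\tau$ and $d_{t-1}=(\cdot,q,\iota)$, define $d_t$ as follows.
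\begin{itemize}
\item If $t$ is even and $\tau=\#$, then $d_t=(\#,q',I(q))$, where $q'$ is the first state named in $I(q)$.
\item If $t$ is even and $\tau\ne\#$, then $d_t=(\square,q'',\bot)$ if $\iota=\dec(\tau,q',q'')$, and $d_t=(\tau,q,\iota)$ otherwise.
\item If $t$ is odd, then $d_t=(x,q,\bot)$ if $\iota=\inc(x,q')$, and $d_t=(\square,q,\iota)$ otherwise.
\end{itemize}
Let row $i$ consist of the $d_t$ with $2^i\le t<2^{i+1}$. Row $i+1$ copies the tokens of row $i$ to its even places and has $\square$ at its odd places, with two exceptions. An increment of $x$ puts $x$ in the first odd place. A decrement of $x$ deletes the first $x$, if there is one, and then changes the state to $q''$. By induction, row $i$ begins with its only $\#$, its numbers of counter tokens are the counter values after $i$ steps, and its last element carries the state after $i$ steps. Let $\Delta$ consist of the elements with token $\#$ whose pending instruction increments the special counter.
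\end{proof}

\paragraph{The monoid.}
Rename the elements of $\Gamma$ as $14,16,\dots,K-2$, with $K\ge16$ even. Let $s=a^6b$. A vector $v=(v_0,\dots,v_7)$ has body $p_1<\dots<p_6$ and head $r$ as in Section~\ref{sec:horn}. We call $v_0=p_1$ its \emph{level}. Note that $v_6=r-p_6-1$. Define the monoids
\begin{align*}
C&=\{v\in\N^8\mid v_1=0,\ \ |v_4-v_5|\le5Kv_0,\ \ v_6\le5v_3+5Kv_0\},\\
F&=\{(0,0,\alpha K,\beta K,\mu K,\mu K,jK,l)\mid\alpha,\beta,\mu,j,l\in\N,\ j\le5\beta\}\subseteq C.
\end{align*}
Adding a vector of $F$ shifts $(p_1,\dots,p_6,r)$ by
\begin{equation}\label{eq:shift}
K\cdot(0,\ 0,\ \alpha,\ \alpha+\beta,\ \alpha+\beta+\mu,\ \alpha+\beta+2\mu,\ \alpha+\beta+2\mu+j).
\end{equation}
Let $Q$ be the finite set of vectors with $v_7=0$ that have the following bodies and heads.
\begin{itemize}
\item[(S)] $\{1,2,4,6,8,10\}\to12$.
\item[(I)] $\{1,2,6,8,10,12\}\to tK+d_t$, for $t\in\{1,2\}$.
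\item[(T)] $\{1,2,6,8,\lfloor t/2\rfloor K+x,(t-1)K+y\}\to tK+z$, for $t\in\{3,4\}$, $x,y\in\Gamma$ and $z=\varphi_{t\bmod2}(x,y)$. If $z\notin\Delta$, the same body is also taken with the head $tK+12$.
\end{itemize}
These vectors have level $1$ and all their coordinates are below $5K$, so $Q\subseteq C$. Call $v\in C$ \emph{free} if its level is at least $2$, or if its level is $1$ and some $i\le5$ satisfies
\[
p_i\equiv6\pmod K,\qquad p_{i+1}\equiv8\pmod K,\qquad p_{i+1}-p_i>K.
\]
Let $U$ be the set of free vectors, and put
\[
M=F\cup(Q+F)\cup U.
\]
The shifts of (S) will produce long progressions of positions of residue $12$. The shifts of (I) and (T) compute $(d_t)$ and produce these positions a second time, except where $d_t\in\Delta$. The free vectors absorb all unwanted sums.

\begin{lemma}\label{lem:monoid}
The set $M$ is a monoid, and a finite generating set can be computed from $e$.
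\end{lemma}

\begin{proof}
Each of $F$, $Q+F$ and $U$ is stable under adding $F$, and the sum of two vectors of $C$ of positive level is free. So $M$ is a monoid. The real cone given by the conditions defining $C$ is generated by finitely many vectors of $C$, and $Kv\in F\cup U$ for every $v\in C$. By Lemma~\ref{lem:fg}, $M$ is finitely generated. Since $M$ is given by a Presburger formula, a finite $P$ with $\langle P\rangle=M$ can be found by search.
\end{proof}

Membership in $M$ does not depend on $v_7$, and heads lie to the right of bodies. We may therefore ignore word lengths and take closures in $\N$, without changing which rules are essential.

\begin{lemma}\label{lem:bounded}
Let $v\in M$.
\begin{enumerate}
\item If $v_6=0$, then $v$ is essential.
\item If $v$ is free and essential, then $v_6\le5$.
\item If $v$ has level $0$ and is essential, then $v_6\le4K$ and $v_6\le4v_3$.
\end{enumerate}
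\end{lemma}

\begin{proof}
Let $v$ be the rule $B\to r$. If $v_6=0$, then by~\eqref{eq:least} the only elements of $\cl(B)$ below $r$ are those of $B$. This proves statement~1.

For every $q\ge2$, the rule $\{q,\dots,q+5\}\to q+6$ is free. So if $\cl(B)$ contains six consecutive positions strictly between $p_6$ and $r$, then it contains the body $\{r-6,\dots,r-1\}\ne B$ of a rule with head $r$, and $v$ is inessential.

Moving the head of a free rule towards its body gives another free rule. If $v$ is free and $v_6\ge6$, we thus get $p_6+1,\dots,p_6+6\in\cl(B)$. This proves statement~2.

Let $v\in F$ with $v_6\ge5K$. Lowering the parameter $j$ shows that $\cl(B)$ contains
\[
B'=\{p_6\}\cup\{p_6+1+jK\mid0\le j\le4\}.
\]
For $0\le g\le5$, the vector $(p_6,0,K-1,K-1,K-1,K-1,g,0)$ is free and has body $B'$. The six heads $p_6+4K+2+g$ are consecutive and smaller than $r$, so $v$ is inessential. Hence essential vectors in $F$ have $v_6\le4K$. In $F$, $v_6>0$ implies $v_3\ge K$, which completes statement~3.
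\end{proof}

Now consider a vector of level $1$ in $M$ that is not free. By~\eqref{eq:shift}, it is either a shift of (I) or (T) with $\beta=0$, and hence $j=0$, or a shift of (S) with $\mu=0$. In the first case $v_6<5K$. In the second case, writing $o=(\alpha+\beta)K$, it is a rule
\[
S_{\alpha,\beta,j}\colon\quad\{1,\,2,\,\alpha K+4,\,o+6,\,o+8,\,o+10\}\to o+jK+12\qquad(j\le5\beta),
\]
with $v_3=\beta K+1$ and $v_6=jK+1$.

\begin{lemma}\label{lem:signal}
For $3\le j\le5\beta$, the rule $S_{\alpha,\beta,j}$ is essential if and only if $d_j\in\Delta$.
\end{lemma}

\begin{proof}
Let $B$ be its body. Put $z_t=o+tK+d_t$ for $t\ge1$, and
\[
Z=B\cup\{z_t\mid t\ge1\}\cup\{o+tK+12\mid 0\le t\le5\beta,\text{ or }t\ge3\text{ and }d_t\notin\Delta\}.
\]
We determine all rules with body in $Z$. Every rule has $p_2=p_1+1$. The only odd element of $Z$ is $1$, and $0\notin Z$, so such a rule has level $1$. Each of the residues $4,6,8,10$ modulo $K$ occurs exactly once in $Z$. In particular, the rule is not free.

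For a shift of (S), these four residues force the body $B$. For a shift of (I) or (T), they force $p_3=o+6$ and $p_4=o+8$, and for (I) also $p_5=o+10$. In (T), the parameter $\mu$ has the effect of replacing $t$ by $t+2\mu$, and the only elements of $Z$ with residue in $\Gamma$ are the $z_t$. The rules with body in $Z$ are therefore exactly
\begin{align*}
B&\to o+tK+12&&(0\le t\le5\beta),\\
\{1,2,o+6,o+8,o+10,o+12\}&\to z_t&&(t=1,2),\\
\{1,2,o+6,o+8,z_{\lfloor t/2\rfloor},z_{t-1}\}&\to z_t&&(t\ge3),\\
\{1,2,o+6,o+8,z_{\lfloor t/2\rfloor},z_{t-1}\}&\to o+tK+12&&(t\ge3,\ d_t\notin\Delta).
\end{align*}
Their heads lie in $Z$, and they derive all of $Z$ from $B$. Hence $Z=\cl(B)$. The list contains a second rule with head $o+jK+12$ precisely if $d_j\notin\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sigma}]
\emph{Hardness.} By Lemma~\ref{lem:monoid}, a pattern for $L_{a^6b}(M)$ can be computed from $e$. By Theorem~\ref{thm:criterion}, it suffices to show that $\langle H(M)\rangle$ is finitely generated if and only if $W_e$ is finite.

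Suppose $W_e$ is finite. Lemmas~\ref{lem:bounded} and~\ref{lem:signal}, and the discussion between them, show that $v_6$ is bounded on $H(M)$. Take a finite generating set of $M$, and let $P_0$ consist of its members with $v_6=0$. Then $P_0\subseteq H(M)$ by Lemma~\ref{lem:bounded}. A representation of an essential vector uses the other generators only a bounded number of times, so $H(M)\subseteq E+\langle P_0\rangle$ for a finite set $E$. By Lemma~\ref{lem:fg}, $\langle H(M)\rangle$ is finitely generated.

Suppose $W_e$ is infinite, and put $f(v)=v_6-4v_3$. For infinitely many $j$, the rule $S_{0,\lceil j/5\rceil,j}$ is essential. Its $f$-value is $(j-4\lceil j/5\rceil)K-3$, so $f$ is unbounded above on the essential vectors of level $1$. Let $H_0\subseteq H(M)$ be finite. A vector of level $1$ in $\langle H_0\rangle$ is the sum of one member of level $1$ and members of level $0$. The latter have $f\le0$ by Lemma~\ref{lem:bounded}. Hence $f$ is bounded above on these vectors, and $H_0$ does not generate $\langle H(M)\rangle$.

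\emph{Membership in $\Sigma^0_2$.} Let $L\in\eLlen$ have an arbitrary terminal word $s$, and let $T_n$ be the set of its words of length at most $|s|+n$. Then $L$ has a telltale if and only if some $T_n$ is one. By~\eqref{eq:same}, $T_n$ fails to be a telltale exactly if $T_n\subseteq L_s(P)\subsetneq L$ for some finite $P$. Deleting the vectors of size greater than $n$ from $P$ preserves this condition, so only finitely many sets $P$ have to be examined. Non-inclusion of languages in $\eLlen$ is semi-decidable. An oracle for the halting problem can therefore decide whether $T_n$ is a telltale, and the existence of such an $n$ is a $\Sigma^0_2$ property.
\end{proof}

\section{Conclusions}

Over a binary alphabet, the erasing equal-length patterns with terminal word $s$ and at most $k$ variable blocks are learnable from positive data exactly if $k\le\kappa(s)$ (Theorems~\ref{thm:negative} and~\ref{thm:positive}). Up to the threshold, one computable learner succeeds. Above it, bounded lists and finitely many errors do not help, even without computability. In particular, alternating terminal words do not restore learnability, and the counterexample with terminal word $aba$ and four blocks is minimal in both parameters.

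For individual languages with terminal word $a^kb$, the existence of a telltale amounts to finite generation of the monoid generated by the essential vectors (Theorem~\ref{thm:criterion}). This condition always holds for $k=1$, can fail for every $k\ge2$, and is $\Sigma^0_2$-complete for $k=6$ (Theorem~\ref{thm:sigma}). We do not know whether it is decidable for $2\le k\le5$.

\end{document}
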